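\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Which Resistances Preserve Controllability under a Closure Relation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closing a port of an approximately controllable port-Hamiltonian system with a resistance $r>0$ can destroy controllability. We determine the sets of resistances for which it survives. With one input and one scalar resistive port, these are exactly the $G_\delta$ subsets of $(0,\infty)$. If, in addition, the system is lossless before the port is closed, they are exactly the sets with countable complement and the $G_\delta$ sets of logarithmic capacity zero. In particular, a lossless transport system can lose controllability under every closure relation. For lossless systems with finitely many inputs and scalar ports, closed by $R=rI$, we classify the sets up to capacity zero.
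\end{abstract}

\section{Introduction}

Many dissipative models arise from a conservative one by terminating a port with a resistor. In port-Hamiltonian theory this is called a closure relation. The larger, extended system is often easier to analyse, so one would like to carry its properties over to the closed system. Zwart, Le Gorrec and Maschke \cite{ZLM} and Schwenninger and Zwart \cite{SZ} did this for well-posedness. Gl\"uck, Jacob, Meyer, Wyss and Zwart \cite{GJMWZ} treated stability.

\smallskip
For approximate controllability the question was raised by Gl\"uck, Hastir, Jacob and Wagener \cite{GHJW}. They proved the transfer when the upper left block of the extended generator vanishes and the resistance is built into the energy. They disproved it in general by matrix examples. Each example uses one tuned resistance, which leaves open whether another resistance would always do. Earlier work on feedback and on cyclic vectors suggests that it might. Corfmat and Morse \cite{CM} characterised the finite-dimensional plants that a generic feedback around one channel makes controllable through another; see also \cite{PAM}. Abakumov, Liaw and Poltoratski \cite{ALP} proved that, for self-adjoint rank-one perturbations along a cyclic vector, every nonzero vector is cyclic for almost every coupling constant.

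\smallskip
We study the set $\cG$ of all $r>0$ for which the closure relation $R=rI$ preserves approximate controllability. Our first main result concerns one input and one scalar resistive port. If the extended system may itself dissipate energy, then $\cG$ can be any $G_\delta$ set, and nothing else.

\smallskip
Our second main result shows that losslessness of the extended system forces a dichotomy. With one input and one scalar port, $\cG$ either has countable complement or is a $G_\delta$ set of logarithmic capacity zero, and every such set occurs. So the counterexample of \cite{GHJW} can be strengthened until no resistance works, or exactly one. It cannot be strengthened so that one interval of resistances works and another fails. For lossless systems with finitely many inputs and ports there is only one further possibility, a bounded closed set with a set of capacity zero removed. Up to capacity zero, every bounded closed set occurs with two inputs.

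\smallskip
The proof in the lossless case starts from a frequency-domain test. Its ingredients, inner factors and logarithmic integrals, are familiar from the Szeg\H{o}--Krein theorem and from the multiplicity theory of contractions with finite defect \cite{Vas}. Our use of jump relations to obtain countable exceptional sets follows \cite{ALP}. We also use Frostman's averaging argument, as extended by Rudin \cite{Rud}, and a theorem of Deny \cite{Den}.

\smallskip
Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:question} states the question. Section~\ref{sec:general} answers it for general systems and Section~\ref{sec:lossless} for lossless ones. The lossless examples are constructed in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the appendix.

\section{Setting}\label{sec:setting}

Let $A$ generate a contraction semigroup on a separable complex Hilbert space $X_1$. Let $J:\C^m\to X_1$ and $B:\C^p\to X_1$ be linear, with $m,p\ge1$. The extended system on $X_1\times\C^m$ is given by
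\[
A_\ext=\begin{bmatrix}A&J\\-J^*&0\end{bmatrix},\qquad
B_\ext=\begin{bmatrix}B\\0\end{bmatrix}.
\]
This is the setting of \cite{GHJW} with $A_{11}=A$, $A_{12}=J$ and $A_{21}=-J^*$. The closure relation $R=rI$, $r>0$, yields the pair $(A_r,B)$ with
\[
A_r=A-rJJ^*.
\]
For $m=1$ there are no other closure relations. Both $A_\ext$ and $A_r$ generate contraction semigroups, and the energy balance gives
\begin{equation}\label{eq:energy}
2r\int_0^\infty\|J^*e^{tA_r^*}x\|^2\,dt\le\|x\|^2,\qquad x\in X_1.
\end{equation}

From now on, \emph{controllable} means approximately controllable in the sense of \cite{GHJW}: the states reachable from $0$ in finite time are dense. We recall the standard criteria, see \cite[Ch.~6]{CZ}.

\begin{lemma}\label{lem:criteria}
Let $T$ generate a contraction semigroup and let $B$ be bounded. Each of the following is equivalent to controllability of $(T,B)$.
\begin{enumerate}
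\item The vectors $(\lambda-T)^{-1}Bu$, $\lambda>0$, span a dense subspace.
\item No $x\ne0$ is \emph{invisible}, that is, satisfies $B^*e^{tT^*}x=0$ for all $t\ge0$.
\item (For bounded $T$.) No proper closed $T$-invariant subspace contains the range of $B$.
\end{enumerate}
\end{lemma}

\begin{definition}
We call $(A,J,B)$ an \emph{$(m,p)$-system} if $(A_\ext,B_\ext)$ is controllable. It is \emph{lossless} if $A$ is skew-adjoint. We put
\[
\cG=\{r>0:(A_r,B)\text{ is controllable}\}.
\]
\end{definition}

A subset of $\C$ is \emph{polar} if it lies in a Borel set of logarithmic capacity zero. Polar sets have Hausdorff dimension zero. They include the countable sets and are preserved by countable unions and by $r\mapsto1/r$. For a finite positive measure $\mu$ on $\C$ write
\[
\Lambda_\mu(z)=\int\log^+\frac1{|z-z'|}\,d\mu(z').
\]
The next facts are classical \cite{Lan,Ran}. The second is Deny's theorem \cite{Den}; see also \cite{Cho}.\footnote{It is usually stated as $E=\{u=-\infty\}$ for a subharmonic function $u$. Multiplying the Riesz measure of $u$ by a suitable positive continuous weight gives the finite measure $\mu$.}

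\begin{lemma}\label{lem:potential}
\begin{enumerate}
\item The set $\{\Lambda_\mu=\infty\}$ is polar.
\item Every polar $G_\delta$ set $E$ is of this form.
\item Every non-polar Borel set contains the compact support of a probability measure $\sigma$ for which $z\mapsto\int\log|z-\rho|\,d\sigma(\rho)$ is finite and continuous on $\C$.
\end{enumerate}
\end{lemma}

\section{The question}\label{sec:question}

The counterexample in \cite[Sec.~IV]{GHJW} is the lossless $(1,1)$-system
\[
A=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right),\quad
J=\left(\begin{smallmatrix}1\\1\end{smallmatrix}\right),\quad
B=\left(\begin{smallmatrix}1\\0\end{smallmatrix}\right).
\]
Here $\det[B\ \ A_rB]=1-r$, so only $r=1$ fails. For $A=0$, \cite[Thm.~V.3]{GHJW} and a rescaling of time give $\cG=(0,\infty)$. The weakest natural repair of the conjecture in \cite{GHJW} is therefore the following.

\begin{conjecture}\label{conj}
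Every controllable extended system has at least one closure relation that preserves controllability.
\end{conjecture}

We shall see that this is false, even for lossless $(1,1)$-systems, by determining which sets $\cG$ can occur.

\section{The general case}\label{sec:general}

\begin{theorem}\label{thm:general}
For every $(m,p)$-system, $\cG$ is a $G_\delta$ set. Conversely, every $G_\delta$ set $E\subset(0,\infty)$ equals $\cG$ for a $(1,1)$-system with bounded dissipative $A$.
\end{theorem}

\begin{proof}
Let $(x_n)$ be dense in $X_1$. Consider the set of $r$ for which $x_n$ has distance less than $1/k$ from the span in Lemma~\ref{lem:criteria}(1). It is open, because $(\lambda-A_r)^{-1}$ is continuous in $r$. The intersection of these sets over $n$ and $k$ is $\cG$.

For the converse write $[0,\infty)\setminus E=\bigcup_{n\ge1}K_n$ with compact sets $K_n\ni0$. Let $Y_n$ be the Hilbert space of restrictions to $K_n$ of functions in the Sobolev space $H^1(\R)$, with the quotient norm. Let $S_n$ be multiplication by the variable $\xi$ on $Y_n$. Polynomials are dense in $Y_n$, point evaluations are continuous, and smooth functions are multipliers. Hence $\sigma(S_n)=K_n$, and a polynomial is cyclic for $S_n$ if and only if it has no zero on $K_n$.

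Choose $\varepsilon_n>0$ with $\varepsilon_n\|S_n\|\le2^{-n-1}$ and put
\[
Y=\bigoplus_n Y_n,\qquad T=\bigoplus_n(2^{-n}+\varepsilon_nS_n).
\]
The summands of $T$ tend to zero in norm, and their spectra lie in the disjoint intervals $[2^{-n},3\cdot2^{-n-1}]$. By Runge's theorem, the projection onto each $Y_n$ is a norm limit of polynomials in $T$. So a vector is cyclic for $T$ if and only if each of its components is cyclic. Choose $c_n>0$ so small that $y_0=(c_n\xi)_n$ and $y_1=(c_n)_n$ belong to $Y$. For $r>0$, the vector $y_0-ry_1$ is then cyclic if and only if $r\in E$.

Give $X_1=Y\times\C$ the Hilbert norm defined by
\[
\|(y,\eta)\|^2=\|y-\eta y_1\|^2+|\eta|^2.
\]
Put $Bu=(0,u)$ and $Jv=v(y_1,1)$, so that $J^*(y,\eta)=\eta$. Let
\[
A(y,\eta)=(Ty+\eta y_0,0)-c(y,\eta),
\]
where $c\ge1$ is so large that $A$ is dissipative. Then
\[
A_r(y,\eta)=\big((T-c)y+\eta(y_0-ry_1),\,-(c+r)\eta\big).
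\]
By Lemma~\ref{lem:criteria}(3), $(A_r,B)$ is controllable if and only if $y_0-ry_1$ is cyclic for $T$, that is, $r\in E$.

It remains to treat the extended system. We have
\[
A_\ext(y,\eta,v)=\big((T-c)y+\eta y_0+vy_1,\,v-c\eta,\,-\eta\big).
\]
An invariant subspace containing $(0,1,0)$ contains $(y_0,0,-1)$, and then $((T-c)y_0-y_1,0,0)$. The components of $(T-c)y_0-y_1$ are the polynomials
\[
c_n\big((2^{-n}+\varepsilon_n\xi-c)\xi-1\big),
\]
which are negative on $K_n$. So this vector is cyclic for $T$. A closed invariant subspace containing $(0,1,0)$ thus contains $Y\times\{0\}\times\{0\}$, and is the whole space.
\end{proof}

\section{The lossless case}\label{sec:lossless}

The construction above hides a large amount of dissipation in $A$. We now assume that $A$ is skew-adjoint.

We first recall some function theory \cite{Gar}. Let $\C_\pm=\{\pm\re\lambda>0\}$ and $d\Pi=ds/(\pi(1+s^2))$. The boundary values of $F$ at $is$ from $\C_\pm$ are written $F^\pm(s)$. Let $\cN$ be the field of quotients of functions in $H^\infty(\C_+)$. Let $\cS\subset\cN$ be the Smirnov class, consisting of the quotients with outer denominator. We identify these functions with their boundary values. Let $\cL$ denote the measurable scalar or vector functions $f$ on $\R$ with $\log^+\|f\|\in L^1(\Pi)$. We use the following facts.
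\begin{itemize}
\item If $0\ne F\in\cN$, then $\log|F|\in L^1(\Pi)$. In particular, $\cL$ is a vector space over $\cN$.
\item $\cS\cap L^2(\R)=H^2(\C_+)$ and $H^2(\C_+)\cap H^2(\C_-)=\{0\}$.
\item Finitely many functions in $\cL$ can be moved into $L^2(\R)$ by multiplication with one scalar outer function.
\item Holomorphic functions with positive real part are outer. Hence Cauchy transforms of finite measures are in the Smirnov class of both half-planes.
\end{itemize}

Represent the absolutely continuous part of $A$ as multiplication by $is$ on $\int^\oplus\mathcal H(s)\,\frac{ds}{2\pi}$, where $\mathcal H(s)=\C^{n(s)}$ and $0\le n(s)\le\infty$. Write $x(s)$ for the absolutely continuous component of $x\in X_1$. The operators $J$ and $L=[B\ \ J]$ then give matrix functions $J(s)$ and $L(s)$. For $\re\lambda\ne0$ put
\begin{gather*}
g_x(\lambda)=L^*(\lambda-A)^{-1}x,\\
G(\lambda)=\begin{bmatrix}G_1\\G_2\end{bmatrix}=L^*(\lambda-A)^{-1}J,\qquad
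P_\rho=\begin{bmatrix}G_1\\G_2-\rho\end{bmatrix}.
\end{gather*}
Here $G_1$ is $p\times m$ and $G_2$ is $m\times m$. By Fatou's theorem, almost everywhere
\begin{equation}\label{eq:jump}
\begin{aligned}
g_x^+-g_x^-&=L(s)^*x(s),\\
P_\rho^+-P_\rho^-&=L(s)^*J(s).
\end{aligned}
\end{equation}
Define $M_\rho(s):\C^m\times\mathcal H(s)\to\C^{p+m}$ by
\[
M_\rho(s)(f,w)=P_\rho^+(s)f-L(s)^*w.
\]
A \emph{$\rho$-solution} is a pair of functions $(f,w)\in\cL$ with $M_\rho(f,w)\in\cS^{p+m}$. It is \emph{trivial} if $f\in\cS^m$ and $w=0$.

Every lossless $(m,p)$-system has the following property:
\begin{itemize}
\item[(H)] $J$ is injective, and $L^*e^{-tA}x=0$ for all $t\ge0$ implies $x=0$.
\end{itemize}
Indeed, otherwise a nonzero vector $(0,x_2)$ or $(x,0)$ would be invisible for the extended system.

\begin{lemma}\label{lem:test}
For a lossless $(m,p)$-system and $\rho=1/r>0$, we have $r\in\cG$ if and only if every $\rho$-solution is trivial.
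\end{lemma}

\begin{proof}
For any $x\in X_1$ and $\lambda\in\C_-$ put
\[
v(\lambda)=(\lambda+A_r^*)^{-1}x=-\int_0^\infty e^{\lambda t}e^{tA_r^*}x\,dt
\]
and $f=rJ^*v$. By \eqref{eq:energy}, $f\in H^2(\C_-)^m$. Since $A_r^*=-A-rJJ^*$, we have $v=(\lambda-A)^{-1}(x+Jf)$. Therefore
\begin{equation}\label{eq:resolvent}
g_x+P_\rho f=(B^*v,0)\quad\text{on }\C_-.
\end{equation}
If $x$ is invisible, the right side vanishes. With $w(s)=x(s)+J(s)f^-(s)$, \eqref{eq:jump} then gives $M_\rho(f^-,w)=-g_x^+$. So $(f^-,w)$ is a $\rho$-solution. If it is trivial, then $f^-$ lies in both Hardy spaces and vanishes. This means $J^*e^{tA_r^*}x=0$, so $e^{tA_r^*}x=e^{-tA}x$, and (H) gives $x=0$.

Conversely, let $(f,w)$ be a nontrivial $\rho$-solution. Put $h=M_\rho(f,w)$ and $q=(I+G_2^+)f$. After multiplication by an outer function, we may assume that $f$, $q$, $w$, $L(\cdot)^*w$ and $h$ are square integrable. Write $\check f(t)=\int e^{ist}f(s)\frac{ds}{2\pi}$. As $h\in H^2(\C_+)^{p+m}$, we have $\check h=0$ for $t<0$. With $A_1=A-JJ^*$ define
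\[
\eta(t)=\int_{-\infty}^te^{(t-\tau)A_1}J\check q(\tau)\,d\tau.
\]
By \eqref{eq:energy} and duality the integral converges, and $\|\eta(t)\|\le\|\check q\|_{L^2(-\infty,t)}$.

The kernel $L^*e^{tA_1}J$, $t>0$, is square integrable by \eqref{eq:energy}, and its Laplace transform is $G(I+G_2)^{-1}$. Hence $L^*\eta=(G^+f)^\vee$. In particular $J^*\eta=\check q-\check f$, so $\eta$ is a mild solution of $\dot\eta=A\eta+J\check f$. Regard $w$ as a vector in $X_1$ and put $\zeta(t)=\eta(t)-e^{tA}w$. Then
\[
\dot\zeta=A\zeta+J\check f,\qquad L^*\zeta-(0,\rho\check f)=\check h.
\]
For $t<0$ this gives $B^*\zeta=0$ and $\check f=rJ^*\zeta$. Thus $\zeta(-t)=e^{tA_r^*}\zeta(0)$ for $t\ge0$, and $\zeta(0)$ is invisible.

Suppose that $\zeta(0)=0$. Then $\zeta$ and $\check f$ vanish for $t<0$. So $f\in H^2(\C_+)^m$ and $\|w\|=\lim_{t\to-\infty}\|\eta(t)\|=0$, which contradicts nontriviality.
\end{proof}

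We now separate two ways in which the test can fail. The set
\[
V_\rho=\{(f,w)\in\cL:M_\rho(f,w)\in\cN^{p+m}\}
\]
is a vector space over $\cN$ that contains $\cN^m\times\{0\}$. Call $\rho>0$ \emph{of the first kind} if $\dim V_\rho>m$. Call it \emph{of the second kind} if $P_\rho f\in\cS^{p+m}$ for some $f\in\cN^m\setminus\cS^m$. Clearing denominators in Lemma~\ref{lem:test}, we see that $1/\rho\notin\cG$ if and only if $\rho$ is of at least one of the two kinds.

Let $Z\subset\cN^m$ be the kernel of the Kalman matrix $\cO$ with block rows $G_1G_2^j$, $0\le j<m$, formed on $\C_+$. It is invariant under $G_2$. Put
\[
\chi_\rho=\det(\rho-G_2|_Z),
\]
with $\chi_\rho=1$ if $Z=\{0\}$. The following two lemmas hold for every lossless $(m,p)$-system and are proved in the appendix.

\begin{lemma}\label{lem:first}
If $M_\rho(s)$ fails to be injective on a set of positive measure, then $\rho$ is of the first kind. The set of numbers of the first kind is countable or has polar complement in $(0,\infty)$.
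\end{lemma}

\begin{lemma}\label{lem:second}
If $Z=\{0\}$, only countably many $\rho$ are of the second kind. If $Z\ne\{0\}$, then $\chi_\rho\in\cS$, and
\[
\Omega=\{\rho>0:\chi_\rho\text{ has a zero in }\C_+\}
\]
is open and contains an interval $(0,\rho_0)$. The numbers of the second kind then form the union of $\Omega$ and a polar set.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item A set $E\subset(0,\infty)$ equals $\cG$ for some lossless $(1,1)$-system if and only if $(0,\infty)\setminus E$ is countable or $E$ is a polar $G_\delta$ set.
\item For every lossless $(m,p)$-system, $(0,\infty)\setminus\cG$ is countable, or $\cG$ is polar, or $\cG=K\setminus N$ with $K$ bounded and relatively closed in $(0,\infty)$ and $N$ polar.
\item For every such $K$ there is a lossless $(1,2)$-system with $\cG=K\setminus N$ for some polar set $N$.
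\end{enumerate}
\end{theorem}

\begin{proof}
We start with (2). If the numbers of the first kind have polar complement, then $\cG$ is polar. Otherwise they are countable, by Lemma~\ref{lem:first}. In that case Lemma~\ref{lem:second} gives the first alternative if $Z=\{0\}$. If $Z\neq\{0\}$, it gives the third, with $K=\{r>0:1/r\notin\Omega\}$.

For necessity in (1), it suffices by Theorem~\ref{thm:general} to show that $Z=\{0\}$ when $m=p=1$. If not, $G_1=0$ on $\C_+$. Let $e=(0,1)$ and $(v,f)=(\lambda-A_\ext)^{-1}e$ for $\lambda\in\C_+$. Then $v=(\lambda-A)^{-1}Jf$, so $B^*v=G_1f=0$. Hence $e$ is orthogonal to $e^{-tA_\ext}B_\ext$ for all $t\ge0$.

By controllability and the spectral theorem, $A_\ext$ is multiplication by $is$ on a space $L^2(\nu)$, the vector $B_\ext$ is the constant function $1$, and the functions $e^{ist}$, $t\ge0$, span a dense subspace. So do their complex conjugates. Thus $e=0$, a contradiction.

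Sufficiency in (1) is proved in Examples~\ref{ex:countable} and~\ref{ex:polar}, and (3) in Example~\ref{ex:two}.
\end{proof}

\begin{remark}
\begin{itemize}
\item The choice $E=\emptyset$ disproves Conjecture~\ref{conj} for lossless systems. The choice $E=\{1\}$ reverses the example of Section~\ref{sec:question}.
\item For a lossless $(1,1)$-system, if $\cG$ has positive Hausdorff dimension, then all but countably many resistances work.
\item The proof of (2) uses controllability of the extended system only through (H). This condition is unchanged if $J$ is replaced by $JR_0^{1/2}$. So (2) holds along every ray $R=rR_0$ with $R_0$ positive definite.
\end{itemize}
\end{remark}

\section{Examples}\label{sec:examples}

In this section $m=1$, $X_1=L^2(\Sigma,\frac{ds}{2\pi})$ for an interval $\Sigma$, and $A$ is multiplication by $is$. We identify $J$ with a function $\varphi\in X_1$ and extend all elements of $X_1$ by zero to $\R$. With
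\[
\cC\ell(\lambda)=\int\frac{\ell(s)}{\lambda-is}\,\frac{ds}{2\pi}
\]
we have $G_2=\cC|\varphi|^2$, and $G_1=\cC(\bar b\varphi)$ if $B$ is a single function $b$. We first show that the extended system is governed by the same test, with the constant $\rho$ replaced by the function $-is$.

\begin{lemma}\label{lem:ext}
Suppose that for some $c>0$
\begin{equation}\label{eq:gap}
|is+G_2^-(s)|\ge c\,(1+|G_2^-(s)|)\quad\text{a.e.,}
\end{equation}
and that every $(-is)$-solution is trivial. Then $(A_\ext,B_\ext)$ is controllable.
\end{lemma}

\begin{proof}
Let $(x,x_2)$ be invisible, and put $(v,f)=(\lambda-A_\ext)^{-1}(x,x_2)$ for $\lambda\in\C_-$. Then $B^*v=0$, $v=(\lambda-A)^{-1}(x+Jf)$ and $J^*v+\lambda f=x_2$. Thus
\[
g_x+P_{-\lambda}f=(0,x_2)\quad\text{on }\C_-.
\]
The last row reads $f=(x_2-g)/(\lambda+G_2)$, where $g=J^*(\lambda-A)^{-1}x$. By \eqref{eq:resolvent} with $r=1$, we have $g/(1-G_2)\in H^2(\C_-)$. Moreover, \eqref{eq:gap} implies $|is+G_2^-|\ge c'(1+|s|)$. Hence $f^-\in L^2(\R)$. Since $f$ is a Cauchy transform, $f\in H^2(\C_-)$.

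With $w=x+\varphi f^-$, \eqref{eq:jump} gives $M_{-is}(f^-,w)=(0,x_2)-g_x^+$. So $(f^-,w)$ is trivial. This gives $f=0$, then $x=w=0$, and finally $x_2=0$.
\end{proof}

For a single input we use two choices of $\varphi$. In both, $1/G_2^\pm=i\alpha\pm\kappa$ on $\Sigma$, with $\alpha$ real and $\kappa>0$.
\begin{itemize}
\item[(a)] $\Sigma=(-5,5)$ and $\varphi=\frac25(25-s^2)^{1/4}$. Then $G_2=2/(\lambda+\sqrt{\lambda^2+25})$, where the root is asymptotic to $\lambda$. So $\alpha=s/2$ and $\kappa=\frac12\sqrt{25-s^2}$.
\item[(b)] $\Sigma=\R$ and $\varphi=\sqrt2/(1+is)$. Then $G_2=1/(\lambda\pm1)$ on $\C_\pm$. So $\alpha=s$ and $\kappa=1$.
\end{itemize}
In both cases $G_2^\pm$ is continuous, and $|G_2^\pm|$ and $|\varphi|$ are at most $C/(1+|s|)$. The function $is+G_2^-$ has no zero: its real part is nonzero on $\Sigma$, and in case (a) $|G_2^-|\le2/5$. So \eqref{eq:gap} holds.

For an input function $b$ put
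\[
\Delta_\rho=\bar b\,(G_2^+-\rho)-\bar\varphi\,G_1^+.
\]
This is $\det M_\rho$ on $\Sigma$ and zero elsewhere. The next lemma lets us prescribe, frequency by frequency, the resistance at which it vanishes.

\begin{lemma}\label{lem:design}
In case (a) or (b), let $I\subset\Sigma$ be a bounded interval. Let $\psi:I\to\C$ be measurable with $|i\alpha-\psi|\ge\max(1,\frac43\kappa)$. Then there are $b\in X_1$ and a function $a_0$ with $\log|a_0|\in L^1(\Pi)$ such that $G_1$ is outer on $\C_+$ and, for almost every $s$ and all $r\in\C\setminus\{0\}$,
\begin{equation}\label{eq:det}
\Delta_{1/r}=-\frac{a_0\bar\varphi}{r}\cdot
\begin{cases}\dfrac{r-\psi}{i\alpha-\psi}&\text{on }I,\\[2mm]1&\text{elsewhere.}\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=1/(i\alpha-\psi)$ and $\omega=\kappa\theta$ on $I$, and $\theta=\omega=0$ elsewhere. Since $|\omega|\le3/4$, the function
\[
\ell=\ell_1+i\ell_2=\log\frac{1+\omega}{1-\omega}
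\]
is bounded and compactly supported, and $\|\ell_2\|_\infty<\pi/2$. Let $a=\exp(\cC\ell)$. This function is outer in both half-planes, and $a^+/a^-=e^\ell$. So $a^\pm=a_0(1\pm\omega)$ with $a_0=(a^++a^-)/2$, and $\log|a_0|\in L^1(\Pi)$.

We have $|\re\cC\ell_j|\le\|\ell_j\|_\infty/2$. In the product $a^2=e^{2\cC\ell_1}e^{2i\cC\ell_2}$ the first factor is therefore bounded. The second has argument at most $\|\ell_2\|_\infty<\pi/2$ in absolute value, so its modulus is at most a constant times its real part. That real part is a positive harmonic function, whose boundary values lie in $L^1(\Pi)$. Hence $a^\pm\in L^2(\Pi)$.

It follows that $aG_2$ belongs to $H^2$ of both half-planes, so it is the Cauchy transform of its jump. The jump vanishes off $\Sigma$. On $\Sigma$ we have $|\varphi|^2=G_2^+-G_2^-=-2\kappa G_2^+G_2^-$, and thus
\begin{align*}
a^+G_2^+-a^-G_2^-&=a_0G_2^+G_2^-(2i\alpha\omega-2\kappa)\\
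&=a_0|\varphi|^2(1-i\alpha\theta).
\end{align*}
Define $b$ by $\bar b=a_0\bar\varphi(1-i\alpha\theta)$. Then $b\in X_1$, and $G_1=aG_2$ is outer on $\C_+$. Finally, using $(i\alpha+\kappa)G_2^+=1$,
\begin{align*}
\Delta_\rho&=a_0\bar\varphi\big[(1-i\alpha\theta)(G_2^+-\rho)-(1+\kappa\theta)G_2^+\big]\\
&=-a_0\bar\varphi\big[\theta+\rho(1-i\alpha\theta)\big].
\end{align*}
For $\rho=1/r$ this is \eqref{eq:det}.
\end{proof}

For this $b$, let $\rho$ be a positive constant or the function $-is$. We claim that every $\rho$-solution is trivial provided that
\begin{equation}\label{eq:szego}
\Delta_\rho\ne0\text{ a.e. on }\Sigma\quad\text{and}\quad\log|\Delta_\rho|\notin L^1(\Pi).
\end{equation}
Indeed, if $M_\rho(f,w)=(h_1,h_2)\in\cS^2$, then
\[
\Delta_\rho w=G_1h_2-(G_2-\rho)h_1\in\cS.
\]
Both $\Delta_\rho$ and $w$ lie in $\cL$, so \eqref{eq:szego} shows that $\log|\Delta_\rho w|$ is not integrable. Hence $\Delta_\rho w=0$, and $w=0$. Then $f=h_1/G_1\in\cS$. Note that $\rho=-is$ corresponds to $r=i/s$ in \eqref{eq:det}.

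\begin{example}\label{ex:countable}
Let $N\subset(0,\infty)$ be countable. Take case (a) and $I=(4,5)$, where $\alpha\ge2$ and $\kappa\le3/2$. Let $\psi:I\to N\cup\{-1\}$ take each value in $N$ on a set of positive measure. Lemma~\ref{lem:design} applies because $\psi$ is real.

Since $\Delta_\rho=0$ off $\Sigma$, its logarithm is never integrable. So \eqref{eq:szego} holds for $\rho=-is$, and Lemma~\ref{lem:ext} shows that we have a lossless $(1,1)$-system. It also holds for $\rho=1/r$ with $r\notin N$. If $r\in N$, then $M_{1/r}$ is singular on a set of positive measure, and $r\notin\cG$ by Lemma~\ref{lem:first}. Thus $\cG=(0,\infty)\setminus N$.
\end{example}

\begin{example}\label{ex:polar}
Let $E\subset(0,\infty)$ be a polar $G_\delta$ set. We need a probability measure $\mu$ on $\Gamma=\{\re z>0,\ |\im z|\le1\}$, without real atoms, such that
\begin{equation}\label{eq:mu}
\{r>0:\Lambda_\mu(r)=\infty\}=E.
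\end{equation}
Take the measure from Lemma~\ref{lem:potential}(2), restrict it to $\Gamma$, and add a point mass at $1+i$. It satisfies \eqref{eq:mu}. Now replace each real atom $c\delta_x$ by $c$ times the distribution of $x+ie^{-1/(ct)}$, where $t$ is uniform on $(0,1)$.

At a point $r>0$, the contribution $\beta=c\log^+(1/|r-x|)$ of this atom to the potential does not increase. It remains infinite if $r=x$, and remains at least $\min(\beta,1)-c\log2$ otherwise. A series of finite terms $\beta_n\geq 0$ diverges if and only if $\sum\min(\beta_n,1)$ does. So \eqref{eq:mu} is preserved, and it remains to normalise the measure.

Take case (b) and $I=(4,6)$. On $(4,5]$ let $\psi$ be a measurable function with values in $\Gamma$ and distribution $\mu$. On $(5,6)$ let
\[
\psi(s)=\frac is+ie^{-1/(s-5)}.
\]
Then $|is-\psi|\ge3$, and Lemma~\ref{lem:design} applies. We have $\psi(s)\ne i/s$ on $I$, and $\log|\psi(s)-i/s|$ is not integrable on $(5,6)$. So \eqref{eq:szego} holds for $\rho=-is$, and we have a lossless $(1,1)$-system.

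Fix $r>0$. The quotient $|r-\psi|/|is-\psi|$ is bounded above and below on $(5,6)$. On $(4,5]$ it is comparable to $\min(1,|r-\psi|)$, and nonzero almost everywhere. As $\log|\varphi|\in L^1(\Pi)$, we conclude from \eqref{eq:det} that $\log|\Delta_{1/r}|\in L^1(\Pi)$ if and only if $\Lambda_\mu(r)<\infty$.

For $r\in E$, condition \eqref{eq:szego} therefore holds and $r\in\cG$. For $r\notin E$, the matrix $M_{1/r}^{-1}$ has entries in $\cL$. Then $\dim V_{1/r}=2$ and $r\notin\cG$. Thus $\cG=E$.
\end{example}

After an inverse Fourier transform, the extended system in Example~\ref{ex:polar} is the transport equation on $\R$ coupled to one storage element:
\begin{align*}
\partial_tx_1&=\partial_\xi x_1+\varphi_0x_2+b_0u,\\
\dot x_2&=-\langle x_1,\varphi_0\rangle,\qquad\varphi_0(\xi)=\sqrt2\,e^{-\xi}1_{\xi>0}.
\end{align*}
Only the actuator profile $b_0\in L^2(\R)$ depends on $E$. For $E=\emptyset$ one can take $\psi=1+i$ on $(4,5]$, which makes the counterexample to Conjecture~\ref{conj} explicit.

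The last example uses the fact that two functions can be complete under translations in one direction without being complete in the other. This is known from the prediction theory of rank-deficient stationary processes \cite{LP}.

\begin{example}\label{ex:two}
Let $K$ be bounded and relatively closed in $(0,\infty)$. Put
\[
D=\{z:\re z>\min(1,|\im z|)\},
\]
and let $\Phi:\C_+\to D\setminus K$ be a universal covering map. Near $\infty$ the domain $D\setminus K$ coincides with the half-plane $\re z>1$. A branch of $\Phi^{-1}$ defined there tends to the boundary as $z$ tends to the line $\re z=1$ or to $\infty$. By Schwarz reflection it extends conformally across an arc of that line through $\infty$. After an automorphism of $\C_+$, we may thus assume that $\Phi(\lambda)/\lambda$ has a positive limit at $\infty$, that $\re\Phi^+(s)=1$ for large $|s|$, and that $\Phi$ is continuous at $0$ with $\re\Phi(0)=1$.

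Let $F=1/\Phi$. The shape of $D$ gives
\[
|\im F|\le1+\re F,\qquad\re F\ge\tfrac12(1+|\Phi|)^{-2}.
\]
By the first inequality $|F|$ has a harmonic majorant, so $\re F$ is the Poisson integral of its boundary values. These are $O(s^{-2})$ at infinity, and $F(\infty)=0$. Hence $F=\cC(2\re F^+)$ on $\C_+$. By the second inequality, $\log\re F^+\in L^1(\Pi)$. So there is $\varphi\in H^2(\C_-)$ with $|\varphi|^2=2\re F^+$.

Take this $\varphi$, $\Sigma=\R$, and the two inputs
\[
b_1=(1+is)^{-1},\qquad b_2=(1+is)^{-3/2}.
\]
On $\C_+$ we have $G_2=F$, and $G_1=0$ because $\bar b_j\varphi\in H^2(\C_-)$. Consequently
\[
M_\rho(f,w)=\big(-\bar b_1w,\ -\bar b_2w,\ (F-\rho)f-\bar\varphi w\big).
\]
The function $\bar b_2/\bar b_1$ is not in $\cN$, since its square $1/(1-\lambda)$ has a simple pole. So $M_\rho(f,w)\in\cN^3$ forces $w=0$. As $F+\lambda$ is outer, every $(-is)$-solution is trivial.

To check \eqref{eq:gap}, note that $G_2^-=-\overline{F^+}$, so $|is+G_2^-|=|is+F^+|$. The estimate holds near $s=0$ because $\re F(0)>0$, and near $\infty$ because $F(\infty)=0$. It holds in between because the closure of $\{1/z:z\in D\}$ meets the imaginary axis only at $0$. By Lemma~\ref{lem:ext} we have a lossless $(1,2)$-system.

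No $\rho$ is of the first kind, $Z=\cN$, and $\chi_\rho=\rho-F$. Since $\Phi$ is onto, $\Omega=\{\rho>0:1/\rho\notin K\}$. By Lemma~\ref{lem:second}, $\cG$ is $K$ with a polar set removed.
\end{example}

\section{Conclusion and perspectives}\label{sec:concl}

Controllability of the extended system does not guarantee that any closure relation is controllable, even for a lossless system with one input and one scalar port. For one input and one scalar port we have described all possible sets of good resistances, with and without losses in the extended system.

For lossless systems with more inputs or ports our classification holds only up to polar sets, and for $m\ge2$ only along rays $R=rR_0$. It would be interesting to identify the exceptional polar sets exactly and to describe the good set in the whole cone of positive definite matrices. Boundary ports are another natural direction.

\appendix[Proofs of the two auxiliary lemmas]

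\begin{proof}[Lemma~\ref{lem:first}]
Suppose that $M_\rho(s)$ has a kernel on a set of positive measure. Choose a measurable unit vector in the kernel on a bounded subset of positive measure, and extend it by zero. This nonzero function lies in $V_\rho$. It vanishes on a set of positive measure, so it is not in $\cN^m\times\{0\}$. This proves the first assertion.

Consider the set of $s$ at which $M_\rho(s)$ is injective for no $\rho>0$. If it has positive measure, then every $\rho$ is of the first kind. Otherwise, for almost every $s$ we have $n(s)\le p$, and some minor of $M_\rho(s)$ of order $m+n(s)$ is a nonzero polynomial in $\rho$, of degree at most $m$. Take the first such minor in a fixed order. Normalise it to a polynomial $d_\rho(s)$ whose coefficients have moduli summing to $1$. Cramer's rule gives a matrix $Q_\rho(s)$, polynomial in $\rho$ of degree at most $m$ and measurable in $s$, with
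\[
Q_\rho M_\rho=d_\rho I.
\]

Let $z_j(s)$ be the roots of $d_\rho(s)$, and put $\mu=\int\sum_j\delta_{z_j(s)}\,d\Pi(s)$. This is a finite measure. If $\rho$ is not one of its countably many atoms, then $d_\rho\ne0$ almost everywhere. Moreover, the normalisation gives
\[
(1+\rho)^m\ge|d_\rho|\ge\prod_j\frac{|\rho-z_j|}{1+|z_j|}\ge\prod_j\frac{\min(1,|\rho-z_j|)}{2+\rho}.
\]
So $1/d_\rho\in\cL$ whenever $\Lambda_\mu(\rho)<\infty$. By Lemma~\ref{lem:potential}(1), this holds outside a polar set.

Now put
\[
W_\rho=\{h\in\cN^{p+m}:Q_\rho h\in\cL,\ M_\rho Q_\rho h=d_\rho h\}.
\]
If $d_\rho\ne0$ almost everywhere, then $M_\rho$ maps $V_\rho$ injectively into $W_\rho$. If $1/d_\rho\in\cL$, this map is onto, with inverse $h\mapsto Q_\rho h/d_\rho$.

The space $W_\rho$ is the kernel of the map
\[
h\mapsto\big(Q_\rho h\bmod\cL,\ M_\rho Q_\rho h-d_\rho h\big).
\]
This map is a polynomial in $\rho$ whose coefficients are $\cN$-linear maps on the finite-dimensional space $\cN^{p+m}$. Their ranges span a finite-dimensional space, so the map is represented by a polynomial matrix over the field $\cN$. Therefore $\dim W_\rho$ takes one value $k$ for all but finitely many $\rho$. If $k\le m$, only countably many $\rho$ are of the first kind. If $k>m$, all $\rho$ outside a polar set are.
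\end{proof}

\begin{proof}[Lemma~\ref{lem:second}]
All functions are considered on $\C_+$. Let $n=\dim Z$. The monic polynomial $\chi_\rho$ divides $\pi_\rho=\det(\rho-G_2)$ in $\cN[\rho]$. So, for $\lambda$ outside a discrete set,
\begin{equation}\label{eq:roots}
\chi_\rho(\lambda)=\prod_{j=1}^n(\rho-\gamma_j(\lambda)),
\end{equation}
where the $\gamma_j(\lambda)$ are eigenvalues of $G_2(\lambda)$. The coefficients of $\chi_\rho$ are thus bounded by $(1+\|G_2\|)^m$. Hence they are holomorphic and belong to $\cS$, and \eqref{eq:roots} holds for all $\lambda$. Also $\chi_\rho\not\equiv0$ for $\rho>0$, because $G_2(\lambda)\to0$ as $\re\lambda\to\infty$. The lemma follows from the four steps below.

\smallskip
\emph{Step 1: if $\chi_\rho$ is not outer, then $\rho$ is of the second kind.}
Suppose that $\rho$ is not of the second kind. Since $G_1$ vanishes on $Z$, the operator $T=(\rho-G_2|_Z)^{-1}$ maps $Z\cap\cS^m$ into itself. Take a basis $z_1,\dots,z_n$ of $Z$ in $\cS^m$ and a nonzero maximal minor $\delta_0$ of $[z_1\cdots z_n]$. The same minor of $[T^jz_1\cdots T^jz_n]$ is $\chi_\rho^{-j}\delta_0$, and it lies in $\cS$. So every power of the inner factor of $\chi_\rho$ divides $\delta_0$, and this factor is constant.

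\smallskip
\emph{Step 2: only countably many $\rho$ of the second kind have outer $\chi_\rho$.}
Choose a matrix $\cO^\dagger$ over $\cN$ with $\cO\cO^\dagger\cO=\cO$. Choose $\delta\in\cS\setminus\{0\}$ such that $\delta\cO^\dagger$ has entries in $\cS$. Neither depends on $\rho$.

Let $\chi_\rho$ be outer, and let $f\in\cN^m\setminus\cS^m$ satisfy $P_\rho f\in\cS^{p+m}$. Then $G_2^jf-\rho^jf\in\cS^m$ for all $j$, so $\cO f$ has entries in $\cS$. Hence $y=\delta\cO^\dagger\cO f$ lies in $\cS^m$. The vector $z=\delta f-y$ lies in $Z$ and satisfies $(\rho-G_2)z\in\cS^m$. By the Cayley--Hamilton theorem on $Z$,
\[
\chi_\rho z=q(G_2)(\rho-G_2)z,\qquad q(t)=\frac{\chi_\rho-\chi_t}{\rho-t}\in\cS[t].
\]
As $\chi_\rho$ is outer, $z\in\cS^m$. Thus $\delta f\in\cS^m$. By Cramer's rule, $\pi_\rho f\in\cS^m$ as well.

Let $\Theta_\rho$ be the least inner function with $\Theta_\rho f\in\cS^m$. It is not constant, and it divides both $\delta$ and $\pi_\rho$. Since $\pi_\rho$ is monic of degree $m$, for distinct $\rho_0,\dots,\rho_m$ we have
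\[
\sum_{j=0}^m\frac{\pi_{\rho_j}}{\prod_{i\ne j}(\rho_j-\rho_i)}=1.
\]
So no $m+1$ of the functions $\Theta_\rho$ have a nonconstant common inner divisor.

Pass to the unit disc, and attach to an inner function its singular measure plus $\sum(1-|a|)\delta_a$, summed over its zeros $a$. Divisibility becomes the order of measures. Let $\nu$ be the measure of the inner factor of $\delta$. The measures of the $\Theta_\rho$ are nonzero and have densities at most $1$ with respect to $\nu$. Among any finitely many of these densities, at most $m$ are positive at $\nu$-almost every point. The total masses therefore sum to at most $m\|\nu\|$, and the family is countable.

\smallskip
\emph{Step 3: if $n\ge1$, then $\Omega$ is open and contains an interval $(0,\rho_0)$.}
Openness follows from Hurwitz's theorem. Suppose that $\rho_k\to0$ with $\rho_k\notin\Omega$. The functions $F_k(\lambda)=\rho_k^{-n}\chi_{\rho_k}(\lambda/\rho_k)$ have no zeros in $\C_+$. Locally uniformly,
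\[
\rho_k^{-1}G_2(\lambda/\rho_k)=J^*(\lambda-\rho_kA)^{-1}J\to J^*J/\lambda.
\]
By \eqref{eq:roots} and Montel's theorem, a subsequence of $(F_k)$ converges. At each point the limit equals one of the finitely many products $\prod_{j=1}^n(1-a_j/\lambda)$, where the $a_j$ are eigenvalues of $J^*J$. By the identity theorem it is one of these products. The $a_j$ are positive by (H), so the limit has a zero and is not identically zero. This contradicts Hurwitz's theorem.

\smallskip
\emph{Step 4: the set $N$ of $\rho\in(0,\infty)\setminus\Omega$ with $\chi_\rho$ not outer is polar.}
This is the argument of Frostman and Rudin \cite{Rud}. A nonzero function in $\cS$ fails to be outer exactly when
\begin{equation}\label{eq:outer}
\log|\chi_\rho(1)|<\int\log|\chi_\rho^+|\,d\Pi.
\end{equation}
So $N$ is a Borel set. Suppose that it is not polar, and take $\sigma$ from Lemma~\ref{lem:potential}(3). Its potential is continuous and bounded below. The function
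\[
u(\lambda)=\int\log|\chi_\rho(\lambda)|\,d\sigma(\rho)
\]
is harmonic, because $\chi_\rho$ has no zeros for $\rho$ in the support of $\sigma$. By \eqref{eq:roots}, $u$ is bounded below. By continuity of the potential and of the roots, its boundary values are $\int\log|\chi_\rho^+|\,d\sigma(\rho)$ almost everywhere. A harmonic function that is bounded below dominates the Poisson integral of its boundary values. Hence
\[
u(1)\ge\iint\log|\chi_\rho^+|\,d\Pi\,d\sigma(\rho)>u(1).
\]
Here Fubini's theorem applies because $\log^+|\chi_\rho^+|$ has a $\Pi$-integrable majorant on the support of $\sigma$, and the strict inequality is \eqref{eq:outer}. This contradiction completes the proof.
\end{proof}

\section*{AI disclosure}
This paper, including its proofs, was written by an AI system.

\end{document}
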